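# A Characterization of the Invariant Risk-Averse Dominance Criteria Whose Efficient Frontiers Have Uniform Mixed-Integer Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set of second-order stochastic dominance (SSD)-efficient portfolios can be described by mixed-integer linear constraints. We determine which other criteria allow such a description, among all those that are generated by nondecreasing concave utility functions on the real line and are invariant to the location and scale of wealth. The efficient frontier has a mixed-integer convex formulation with a number of integer variables bounded in terms of the dimensions of the market if and only if the criterion is SSD, possibly with a cap on the ratio of marginal utilities. Moreover, in one explicit market with five assets and six states, no mixed-integer convex formulation of any size exists for any order above two, for infinite order, or for decreasing absolute risk aversion. Finally, at each integer order above two, every compact semialgebraic set is an affine image of the intersection of some frontier with a polytope, and deciding whether such an intersection is nonempty is hard for the existential theory of the reals.

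*Keywords*: stochastic dominance; mixed-integer representability; portfolio theory

## 1. Introduction

Mean-variance analysis owes much of its success to an efficient frontier that can be written down, and Levy (1992) invited researchers to achieve the same for stochastic dominance. At second order this program has been carried out. Dybvig and Ross (1982) had shown that the efficient set is a finite union of convex sets, and Post (2003) and Kuosmanen (2004) gave linear programs that test a given portfolio. Longarela (2016) then described the entire second-order stochastic dominance (SSD) frontier by mixed-integer linear constraints. His formulation is *uniform*: its number of integer variables depends only on the dimensions of the market.

SSD admits many implausible preferences, and a long list of refinements has been proposed. It includes third-order dominance (TSD; Whitmore 1970), higher and fractional orders (Fishburn 1980), infinite order (Thistle 1993), decreasing absolute risk aversion (DARA; Vickson 1975), and standard risk aversion (Kimball 1993). For several of them one can test a given portfolio (Post and Kopa 2013, Post et al. 2015) or optimize subject to dominating a benchmark (Post and Kopa 2017, Lakshmanan et al. 2025). These methods do not describe the frontier.

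Longarela (2016) closes by asking for such a description. He doubts that higher orders will deliver it, because one particular system of constraints becomes nonlinear when the weights vary, and he suggests that DARA may fare better. This leaves open whether some other system would work. Indeed, Lizyayev (2009) states that the TSD and DARA efficient sets are finite unions of convex sets.

We answer the question at once for all risk-averse criteria that, like those just listed, are unaffected by adding a sure amount to all outcomes or by changing the monetary unit. The only ones with a uniform formulation are SSD and SSD with a cap on the ratio of marginal utilities (Theorem 11). This holds even if arbitrary convex constraints and unbounded integer variables are allowed. For the listed refinements more is true. In a single five-asset market, none of their frontiers has a mixed-integer convex formulation of any size or is a finite union of convex sets (Theorem 12), so Lizyayev's statement cannot hold in general. At integer orders above two, frontiers can in fact encode any bounded system of polynomial equations (Theorem 13).

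Some ingredients are borrowed. The positive half of Theorem 11 is a small modification of Longarela's argument, and the caps that appear in it are of the kind used by Bernardo and Ledoit (2000) and Leshno and Levy (2002). Our lower bounds end with the midpoint lemma of Lubin et al. (2022). Mao et al. (2026) use invariance to characterize dominance rules in a different context, and Theorem 13 is a universality result in the spirit of Mnëv (1988).

## 2. A Characterization of the Criteria with a Uniform Formulation

A *market* consists of $S$ states with probabilities $p_s>0$, vectors $x_s\in\mathbb R^N_+$ of gross returns on $N$ assets, and a polytope $W=\{w:Aw\le b\}$ of weights given by $M$ inequalities. The market is *long-only* if $W$ is the unit simplex. We write $X_s(w)=x_s^Tw$.

A *class* is a convex cone $U$ of nondecreasing concave functions $u:\mathbb R\to\mathbb R$ that is closed under pointwise limits and contains the constants and some nonconstant function. Replacing a family of utility functions by the class it generates does not change the dominance relation between portfolios. A class is *invariant* if $u\in U$ implies $u(\alpha\,\cdot+\beta)\in U$ for all $\alpha>0$ and $\beta\in\mathbb R$. It is *smooth* if all its members are differentiable.

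**Definition 1.** A portfolio $w\in W$ is *$U$-efficient* if there are $u\in U$ and a nonzero vector of supergradients $m_s\in\partial u(X_s(w))$ such that $w$ maximizes $\sum_s p_sm_sx_s^Tv$ over $v\in W$. The set of these portfolios is denoted by $W_U$.

These are the first-order conditions for expected utility maximization. As in Longarela (2016), the requirement $m\ne0$ excludes investors who are satiated in every state.

Dominance of real order $n\ge2$ corresponds to the class $U^{(n)}$ generated by the functions $-(\tau-t)_+^{n-1}$, $\tau\in\mathbb R$.¹ Infinite order is generated by the exponential utilities, and DARA by the utilities with positive, nonincreasing, log-convex $u'$. Standard risk aversion is a subclass of DARA. All these classes are invariant.

Apart from $U^{(2)}$, they are also smooth. Their generators satisfy
$$u'(t)-u'(t+\varepsilon)\le\varepsilon^{a}\,u'(t-1),\qquad 0<\varepsilon\le1,$$
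with $a=n-2$ when $2<n<3$, and with $a=1$ in the other cases, where $u'$ is convex. This inequality passes to sums and, at points of differentiability, to limits, and it rules out kinks.

For $\gamma\in[0,1]$, let $U_\gamma$ be the invariant class of all nondecreasing concave $u$ with $u'(+\infty)\ge\gamma u'(-\infty)$, where $0\cdot\infty=0$. Thus $U_0$ gives SSD and $U_1$ gives risk neutrality.

**Lemma 2.** *In every market, $W_{U_\gamma}$ has a mixed-integer linear formulation with $S(S-1)/2+M$ binary variables.*

*Proof.* A vector $m\ge0$ consists of supergradients at $X(w)$ of some member of $U_\gamma$ if and only if $(m_r-m_s)(X_r(w)-X_s(w))\le0$ and $m_s\ge\gamma m_r$ for all $r,s$. For sufficiency, take a concave piecewise linear function with these supergradients and with all slopes between $\min_s m_s$ and $\max_s m_s$. Hence $W_{U_\gamma}$ is described by $w\in W$, $m\ge0$, $\sum_sp_sm_s=1$, $m_s\ge\gamma m_r$, and
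$$\sum_sp_sm_sx_s=A^T\mu,\qquad 0\le\mu_j\le C\varepsilon_j,\qquad (b-Aw)_j\le C(1-\varepsilon_j),$$
$$-Cy_{rs}\le X_r(w)-X_s(w)\le C(1-y_{rs}),\qquad -Cy_{rs}\le m_s-m_r\le C(1-y_{rs}),$$
where $\varepsilon_j$ ($j\le M$) and $y_{rs}$ ($r<s$) are binary. A large enough constant $C$ exists because $w$ and $m$ are bounded and $\mu$ can be supported on linearly independent rows of $A$. □

For the converse we allow much more general formulations. A *mixed-integer convex formulation* of a set $F$ expresses it as
$$F=\{w:(w,v,y)\in\mathcal K\text{ for some }v\in\mathbb R^q,\ y\in\mathbb Z^\nu\},$$
where $\mathcal K$ is any convex set. Call a collection of points of $F$ *separated* if the midpoint of every two of them lies outside $F$.

**Lemma 3** (Lubin et al. 2022). *If $F$ contains $J$ separated points, every mixed-integer convex formulation of $F$ has $\nu\ge\log_2J$. Also, $F$ is not a union of fewer than $J$ convex sets.*

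*Proof.* If $J>2^\nu$, two of the points have integer vectors that agree modulo 2, so their midpoint is in $F$. The second claim is immediate. □

We will find arbitrarily many separated portfolios in markets with six states. The first-order conditions will leave a single free parameter $\theta$, the marginal utility in the best state. The three worst outcomes will bound $\theta$ from above and the three best from below. We then arrange for the midpoint of two efficient portfolios to inherit, roughly, the upper bound of one and the lower bound of the other. The next five lemmas extract the necessary utility functions from invariance alone.

Write $\varphi_\gamma(t)=\min\{t,\gamma t\}$. Let $\mathcal G$ be the set of derivatives of members of $U$ that are infinitely differentiable, strictly decreasing, and unbounded at $-\infty$. Such functions are positive.

**Lemma 4.** *If an invariant class $U$ is not one of the $U_\gamma$, then $\varphi_0\notin U$ and $\mathcal G\neq\emptyset$.*

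*Proof.* Take $u\in U$ and a point $t_0$ where $u'(t_0)$ exists and is positive. As $\alpha\to0$, the function $[u(t_0+\alpha t)-u(t_0)]/[\alpha u'(t_0)]$ tends to $t$, so $\varphi_1\in U$. By closedness there is a least $\gamma\in[0,1]$ with $\varphi_\gamma\in U$.

We claim that $U_\gamma\subseteq U$. This is clear if $\gamma=1$. Otherwise, a member of $U_\gamma$ is a limit of piecewise linear interpolants with kinks $t_j$ and slopes $m_1\ge\dots\ge m_q\ge\gamma m_1$. Up to a constant, such an interpolant equals
$$\frac{m_q-\gamma m_1}{1-\gamma}\,t+\sum_{j<q}\frac{m_j-m_{j+1}}{1-\gamma}\,\varphi_\gamma(t-t_j),$$
which belongs to $U$.

Since $U\ne U_\gamma$, we have $\gamma>0$, and some $u\in U$ has $u'(+\infty)<\gamma u'(-\infty)$. If $u'(-\infty)$ were finite, then $u(\alpha t)/[\alpha u'(-\infty)]$ would tend, as $\alpha\to\infty$, to some $\varphi_{\gamma'}$ with $\gamma'<\gamma$. Hence $u'(-\infty)=\infty$.

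Now sum the functions $u(\alpha t+\beta)$ over all rational $\alpha>0$ and $\beta$, with positive weights small enough for locally uniform convergence. The sum is in $U$, and it is strictly concave because $u$ is not affine. Convolve it with an infinitely differentiable density of compact support. The result is a limit of positive combinations of translates, so it lies in $U$, and its derivative is in $\mathcal G$. □

From here through Lemma 10, $U$ is a fixed invariant class other than the $U_\gamma$. A vector $m$ is *admissible* at $z_1<\dots<z_k$ if some $u\in U$ has $m_i\in\partial u(z_i)$ for all $i$. Admissibility is preserved by increasing affine maps of $z$ and by positive multiples of $m$. We denote the gaps by $d_i=z_{i+1}-z_i$.

**Lemma 5.** *There are a constant $B\ge2$ and finite constants $H(a)>0$, $a\ge1$, with the following property. If $m$ is admissible at $z_1<z_2<z_3$, with $m_2>0$, $m_3\le m_2/B$, and $m_1\le am_2$, then $d_1\le H(a)\,d_2$.*

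*Proof.* We first show that, for some integer $B\ge2$, every admissible $m$ with $m_2>0$ satisfies
$$m_3\le m_2/B\ \text{ and }\ d_1\ge B^2d_2\quad\Longrightarrow\quad m_1\ge(1+1/B)\,m_2.\tag{1}$$
Otherwise there is a counterexample $u_B$ for every $B$. Normalize it so that $z_2=0$, $z_3=1/B$, $m_2=1$, and $u_B(0)=0$. Its slopes lie in $[1,1+1/B]$ on $(-B,0)$, in $[0,1]$ on $(0,1/B)$, and in $[0,1/B]$ beyond $1/B$. Thus $u_B\to\varphi_0$, contrary to Lemma 4.

Now put $t_j=z_3-(B^2+1)^jd_2$. Apply (1) successively to the triples $(t_j,t_{j-1},z_3)$. It follows that every supergradient at $t_j$, $j\ge1$, is at least $(1+1/B)^jm_2$. If $j$ is chosen with $(1+1/B)^j>a$, then $z_1>t_j$. So $H(a)=(B^2+1)^j$ will do. □

We turn to the three best outcomes. For $\eta\in(0,1)$, let $\bar\sigma(\eta)$ be the supremum of $d_1/d_2$ over all triples at which $(2,1,\theta)$ is admissible for some $\theta\in[0,\eta]$. Put
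$$\sigma^*=\inf_{\eta}\bar\sigma(\eta).$$
This number is finite by Lemma 5. The next lemma shows that every positive $\theta$ allows a ratio strictly above it.

**Lemma 6.** *For every $\theta\in(0,1)$, some $g\in\mathcal G$ takes the values $(2,1,\theta)$ at a triple with $d_1/d_2>\sigma^*$.*

*Proof.* If $\sigma^*=0$, take any $g\in\mathcal G$, scaled so that $g(+\infty)<\theta$. Suppose that $\sigma^*>0$, and let $H=H(2/\theta)$. Since $\bar\sigma(\theta/(2B))\ge\sigma^*$, some $u\in U$ has supergradients $(2,1,\theta')$, with $\theta'\le\theta/(2B)$, at a triple satisfying
$$d_2/d_1<1/\sigma^*+1/H.\tag{2}$$

Convolve $u$ with an infinitely differentiable density supported in $(-\varepsilon,\varepsilon)$, and replace the triple by $(z_1+\varepsilon,z_2-\varepsilon,z_3+\varepsilon)$. For small $\varepsilon$, inequality (2) persists. At the new points the new derivative is at most $2$, at least $1$, and at most $\theta'$, respectively. Add to it a small multiple of a member of $\mathcal G$, dilated so that its values at the first two points have ratio at most 2. After scaling, we obtain $g\in\mathcal G$ with
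$$g(z_1)\le2,\qquad g(z_2)=1,\qquad g(z_3)\le\theta/B.$$
Move $z_1$ to the left until $g(z_1)=2$. This preserves (2).

Let $z\in(z_2,z_3)$ solve $g(z)=\theta$. Lemma 5, applied at $(z_1,z,z_3)$, gives $z_3-z\ge d_1/H$. Therefore $(z-z_2)/d_1<1/\sigma^*$, and $(z_1,z_2,z)$ is the required triple. □

For the three worst outcomes, we show that $U$ can do almost as well as an exponential utility, whether or not it contains one.

**Lemma 7.** *Let $c_1>c_2>c_3>0$ and $\rho>\log(c_2/c_3)/\log(c_1/c_2)$. There are functions $h\in\mathcal G$, with $h(+\infty)$ arbitrarily small, that take the values $(c_1,c_2,c_3)$ at a triple with $d_2/d_1<\rho$.*

*Proof.* Fix $g\in\mathcal G$, and define $T(\tau)$ for large $\tau$ by $g(-T(\tau))=\exp\tau$. Then $T$ is continuous and increases to infinity. Write $\alpha=\log(c_2/c_3)$ and $\beta=\log(c_1/c_2)$. Suppose that
$$T(\tau)-T(\tau-\alpha)\ge\rho\,[T(\tau+\beta)-T(\tau)]\tag{3}$$
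for all $\tau\ge\tau_0$. Integrating over $[\tau_0,\tau_1]$ gives
$$\alpha T(\tau_1)\ge\int_{\tau_1-\alpha}^{\tau_1}T\ \ge\ \rho\int_{\tau_1}^{\tau_1+\beta}T-C\ \ge\ \rho\beta\,T(\tau_1)-C,$$
with $C$ independent of $\tau_1$. Letting $\tau_1\to\infty$ contradicts $\rho\beta>\alpha$. Hence (3) fails for arbitrarily large $\tau$. For such $\tau$, take $h=c_2\exp(-\tau)\,g$ and the triple $(-T(\tau+\beta),-T(\tau),-T(\tau-\alpha))$. □

The two triples can now be joined, with the worst outcomes placed on an arbitrarily small scale.

**Lemma 8.** *For every $\theta\in(0,1)$ there is $\sigma_\theta>\sigma^*$ with the following property. Let $m=(m_1,m_2,m_3,2,1,\theta)$ with $m_1>m_2>m_3>2$, let $\varepsilon>0$, and let*
$$\rho>\log\frac{m_2-2}{m_3-2}\Big/\log\frac{m_1-2}{m_2-2}.\tag{4}$$
*Then some member of $\mathcal G$ takes the values $m$ at points $z_1<\dots<z_6$ such that*
$$d_2/d_1<\rho,\qquad d_4/d_5>\sigma_\theta,\qquad d_1+d_2+d_3<\varepsilon d_5.$$

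*Proof.* Take $g$ from Lemma 6, translated so that $g(0)=2$. Choose $\sigma_\theta$ strictly between $\sigma^*$ and the ratio of gaps that $g$ attains. Take $h$ and a triple $t_1<t_2<t_3$ from Lemma 7, with $c_s=m_s-2$ and $h_\infty:=h(+\infty)<\theta-g(+\infty)$. For $\lambda>0$, the function
$$G_\lambda(t)=g(t)+h(t/\lambda)$$
is in $\mathcal G$, and $G_\lambda(z_s)=m_s$ has a unique solution $z_s$ for each $s$.

Let $\lambda\to0$. Since $G_\lambda(\lambda t)\to2+h(t)$, we have $z_s/\lambda\to t_s$ for $s\le3$. Since $G_\lambda\to g+h_\infty$ on $(0,\infty)$ and $z_4>z_3\to0$, we have $z_s\to g^{-1}(m_s-h_\infty)$ for $s\ge4$. These last three limits approach the triple of Lemma 6 as $h_\infty\to0$. All three inequalities therefore hold if we first take $h_\infty$ small and then $\lambda$ small. □

We now construct the markets. Each is long-only, has six equally likely states, and is determined by two vectors:
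$$\begin{aligned}\mathcal M_0:&\quad e=(9,3,3,2,1,0),&& f=(0,1,0,0,0,1);\\ \mathcal M_K\ (K\ge1):&\quad e=(9BK,0,0,2,1,0),&& f=(0,BK,K,0,0,1).\end{aligned}$$
For $i=1,\dots,5$, put
$$E_i=\frac{\sum_{s>i}e_s}{\sum_se_s},\qquad F_i=\frac{\sum_{s>i}f_s}{\sum_sf_s},\qquad L_i=F_i-E_i.$$
In $\mathcal M_0$ we have $L=(9,3,6,8,9)/18$. In $\mathcal M_K$ we have $E_i\le1/(3BK+1)<1/(BK+K+1)\le F_i$. So every $L_i$ is positive. Also $L_4<L_5$, because $F_4=F_5$ and $E_4>E_5$. The five assets are
$$x_{is}=1+c\,(\mathbf 1\{s>i\}-E_i)/L_i,\tag{5}$$
with $c>0$ small enough to keep returns positive. Market $\mathcal M_0$ does not depend on $U$. With $c=0.08$ it is shown in Table 1.

**Table 1.** Net returns in market $\mathcal M_0$, in percent

| State | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Asset 1 | −8 | 8 | 8 | 8 | 8 | 8 |
| Asset 2 | −16 | −16 | 32 | 32 | 32 | 32 |
| Asset 3 | −4 | −4 | −4 | 20 | 20 | 20 |
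| Asset 4 | −1 | −1 | −1 | −1 | 17 | 17 |
| Asset 5 | 0 | 0 | 0 | 0 | 0 | 16 |

The gaps of $X(w)$ are $d_i(w)=cw_i/L_i$. For a portfolio with all weights positive, written $w>0$, define
$$\rho(w)=d_2(w)/d_1(w),\qquad \sigma(w)=d_4(w)/d_5(w).$$
Also define $\rho^+(\theta)=\theta+\log(2B)/\log(9/\theta)$, which tends to zero with $\theta$.

**Lemma 9.** *The following hold in every $\mathcal M_K$ with $K\ge1$, and in $\mathcal M_0$ if $U$ is smooth.*

(i) *A portfolio $w>0$ is efficient if and only if $e+\theta f$ is admissible at $X(w)$ for some $\theta\in[0,1]$.*

(ii) *For every $\eta\in(0,1)$ there is $\rho^-(\eta)>0$, independent of $K$, such that $\theta\ge\eta$ in* (i) *implies $\rho(w)\ge\rho^-(\eta)$.*

(iii) *Let $\theta\in(0,1)$, with $K\theta\ge4$ if $K\ge1$. There are efficient portfolios $w>0$ with $\rho(w)<\rho^+(\theta)$, $\sigma(w)>\sigma_\theta$, and $w_1+w_2+w_3$ arbitrarily small.*

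*Proof.* (i) By (5), every asset has $e$-weighted mean $1$ and $f$-weighted mean $1+c$. The differences between asset returns span a space of dimension four, which is therefore the orthogonal complement of $\{e,f\}$. At $w>0$ the first-order conditions say that $m$ is orthogonal to these differences, that is, $m=m_5e+m_6f$. Since $0\le m_6\le m_5$ and $m\ne0$, we may normalize $m_5=1$.

(ii) If $K\ge1$, the first three entries of $e+\theta f$ are $(9BK,BK\theta,K\theta)$. Lemma 5 gives $\rho^-(\eta)=1/H(9/\eta)$.

In $\mathcal M_0$ they are $(9,3+\theta,3)$. Suppose that such vectors, with $\theta\ge\eta$, are supergradients of functions $u_j\in U$ at triples whose ratios $\rho_j=d_2/d_1$ tend to zero. Normalize the triples to $(-\rho_j^{-1/2},0,\rho_j^{1/2})$, keeping the supergradients, and set $u_j(0)=0$. The $u_j$ are 9-Lipschitz on $[-\rho_j^{-1/2},\infty)$, so a subsequence converges pointwise to some $u\in U$. The slope of $u$ is at least $3+\eta$ to the left of zero and at most $3$ to the right. This contradicts smoothness.

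(iii) Apply Lemma 8 to $m=e+\theta f$. The right-hand side of (4) is at most $\log(2B)/\log(9/\theta)$ if $K\theta\ge4$. In $\mathcal M_0$ it equals $\log(1+\theta)/\log(7/(1+\theta))<\theta$. We may thus take $\rho=\rho^+(\theta)$. Given the resulting $z$, choose $w_i$ proportional to $L_id_i$. Then $X(w)$ is an increasing affine image of $z$, so $w$ is efficient by (i) and has the same ratios of gaps. Finally, $w_1+w_2+w_3<\varepsilon/L_5$. □

**Lemma 10.** *For every $J$, the set $W_U$ contains $J$ separated points in $\mathcal M_K$ for all large $K$. If $U$ is smooth, it also contains $J$ separated points in $\mathcal M_0$.*

*Proof.* We choose $1>\theta_1>\theta_2>\dots>0$ inductively, independently of $K$. Given $\theta_i$, put
$$\delta_i=\frac{\sigma_{\theta_i}-\sigma^*}{4(1+\sigma_{\theta_i})}>0,$$
and pick $\eta_i$ with $\bar\sigma(\eta_i)<\sigma^*+\delta_i$. Each $\theta_j$ is taken so small that
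$$2\rho^+(\theta_j)<\rho^-(\eta_i)\quad\text{for all } i<j.\tag{6}$$

Fix any $K\ge4/\theta_J$, or work in $\mathcal M_0$. Using Lemma 9(iii) with $\theta=\theta_i$, choose efficient portfolios in the reverse order $w^J,\dots,w^1$. At each step make the first three weights so small that
$$w^i_4+w^i_5\ge\tfrac12,\qquad d_2(w^i)\le\rho^+(\theta_j)\,d_1(w^j)\quad\text{for all } j>i.\tag{7}$$

Let $i<j$ and $\bar w=(w^i+w^j)/2$. By (6) and (7),
$$\rho(\bar w)\le\frac{d_2(w^i)+d_2(w^j)}{d_1(w^j)}<2\rho^+(\theta_j)<\rho^-(\eta_i).\tag{8}$$

Next, $L_4<L_5$ gives $w^i_4\le\sigma(w^i)w^i_5$, and hence $w^i_5\ge1/[2(1+\sigma(w^i))]$. The number $\sigma(\bar w)$ is the average of $\sigma(w^i)$ and $\sigma(w^j)$ with weights proportional to $w^i_5$ and $w^j_5$. Since $\sigma(w^j)>\sigma^*$ and $w^i_5+w^j_5\le2$,
$$\sigma(\bar w)\ge\sigma^*+\frac{\sigma(w^i)-\sigma^*}{4(1+\sigma(w^i))}\ge\sigma^*+\delta_i>\bar\sigma(\eta_i).\tag{9}$$

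Suppose that $\bar w$ were efficient, with parameter $\theta$ in Lemma 9(i). Then $(2,1,\theta)$ is admissible at its three best outcomes, so (9) forces $\theta>\eta_i$. But (8) and Lemma 9(ii) force $\theta<\eta_i$. Hence $\bar w\notin W_U$. □

Our two main results now follow.

**Theorem 11.** *For an invariant class $U$, the following are equivalent.*

(a) *$U=U_\gamma$ for some $\gamma\in[0,1]$.*

(b) *In every market, $W_U$ has a mixed-integer linear formulation with $S(S-1)/2+M$ binary variables.*

(c) *In every market, $W_U$ has a mixed-integer convex formulation whose number of integer variables is bounded by a function of $N$, $S$, and $M$.*

(d) *Such a bound exists for long-only markets with five assets and six equally likely states.*

*Proof.* Lemma 2 shows that (a) implies (b), and clearly (b) implies (c) and (c) implies (d). If (a) fails, Lemmas 3 and 10 show that the number of integer variables needed in $\mathcal M_K$ is unbounded as $K\to\infty$, so (d) fails. □

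**Theorem 12.** *Let $U$ be a smooth invariant class other than $U_1$. In the market of Table 1, $W_U$ has no mixed-integer convex formulation and is not a finite union of convex sets. This applies to every real order $n>2$, to infinite order, to DARA, and to standard risk aversion.*

*Proof.* For $\gamma<1$, the class $U_\gamma$ contains $\varphi_\gamma$ and is not smooth. So $U$ is none of the $U_\gamma$, and Lemmas 3 and 10 apply for every $J$. □

The negative conclusions do not depend on the fine points of Definition 1. The separated portfolios are optimal for strictly increasing, strictly concave, infinitely differentiable members of $U$. Since (8) and (9) are strict, their midpoints lie outside the closure of $W_U$. All these portfolios have positive weights, so the proofs are also unchanged if short sales are allowed.

## 3. Computational Issues

### 3.1. An Explicit TSD Frontier

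At third order the obstruction can be checked by hand. A nonnegative nonincreasing vector is admissible for $U^{(3)}$ exactly when its linear interpolant is convex. By Lemma 9(i), a portfolio $w>0$ in the market of Table 1 is thus efficient if and only if
$$\frac{6-\theta}{d_1}\ge\frac{\theta}{d_2}\ge\frac1{d_3}\ge\frac1{d_4}\ge\frac{1-\theta}{d_5}\quad\text{for some }\theta\in[0,1].$$
The gaps are proportional to $(16w_1,48w_2,24w_3,18w_4,16w_5)$. Eliminating $\theta$ leaves
$$2w_2\le w_3,\qquad 4w_3\le3w_4,\qquad w_1+3w_2\le9w_3,$$
$$(9w_4-8w_5)(w_1+3w_2)\le162\,w_2w_4.$$
All these portfolios rank the states in the same way. The nonconvexity comes entirely from the indefinite quadratic constraint, which explains why binary variables that select a ranking cannot remove it.

### 3.2. Optimizing over Higher-Order Frontiers

The simplest use of a frontier is to ask whether some efficient portfolio meets given linear requirements. For SSD this problem is in NP: one guesses the binary variables of Lemma 2 and solves a linear program. At higher orders we compare it with $\exists\mathbb R$, the class of problems reducible in polynomial time to the real solvability of systems of polynomial equations and inequalities with integer coefficients. This class contains NP and is believed to be larger.

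**Theorem 13.** *Fix an integer $n\ge3$ and let $U=U^{(n)}$. Every compact semialgebraic set is an affine image of $W_U\cap P$, for some long-only market with equally likely states and some polytope $P$. Given a rational market and polytope, deciding whether $W_U\cap P\ne\emptyset$ is $\exists\mathbb R$-hard.*

*Proof.* *Step 1: a normal form.* It suffices to realize, in polynomial time for rational data, the sets
$$Z=\{\xi\in P_0:\ \xi_{a(j)}\xi_{b(j)}=\xi_{c(j)},\ j=1,\dots,q\},\tag{10}$$
where $P_0\subseteq[1/2,2]^k$ is a polytope. For hardness, Abrahamsen et al. (2022) prove that solvability in $[1/2,2]^k$ of equations of the forms $\xi_a=1$, $\xi_a+\xi_b=\xi_c$, and $\xi_a\xi_b=1$ is $\exists\mathbb R$-complete.

For the first claim, a compact semialgebraic set has the form $\bigcup_i\bigcap_j\{\pi_{ij}\ge0\}$ for finitely many polynomials $\pi_{ij}$ (Bochnak et al. 1998, Theorem 2.7.2). It is therefore a projection of the zero set of $\prod_i\sum_j(\pi_{ij}-s_{ij}^2)^2$ within a large box. Naming all intermediate results gives linear equations and products in bounded variables $\zeta$. Substitute $\xi=1+\varepsilon\zeta$ with $\varepsilon$ small, and introduce a new variable for each product $\xi_a\xi_b$. Since $\zeta_a\zeta_b$ is affine in $\xi_a$, $\xi_b$, and $\xi_a\xi_b$, we reach the form (10).

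*Step 2: multiplication.* Let $Dg(t)=g(t)-g(t+1)$ and $\psi_\tau(t)=(\tau-t)_+^{n-2}/(n-2)!$. Then
$$D^{n-3}\psi_\tau(t)=\int_{[0,1]^{n-3}}(\tau-t-s_1-\dots-s_{n-3})_+\,ds,\tag{11}$$
with no integral when $n=3$. Consequently $\ell=D^{n-3}u'$ is convex for the generators of $U$. It is convex for all $u\in U$, because in a smooth class pointwise convergence implies convergence of derivatives.

Put $\Delta_j(t)=\ell(-jn)-\ell(t-jn)$, and consider the equations
$$\begin{aligned}&\Delta_j(2)=2\Delta_j(1), &&0\le j\le q,\\ &\Delta_j(1)=4^j\Delta_0(\xi_{a(j)}),\qquad \Delta_j(\xi_{b(j)})=4^j\Delta_0(\xi_{c(j)}), &&1\le j\le q.\end{aligned}\tag{12}$$
By convexity, the first line forces $\Delta_j(t)=\kappa_jt$ on $[0,2]$ for some constants $\kappa_j$. If $\kappa_0\ne0$, the second line then gives $\xi_{a(j)}\xi_{b(j)}=\xi_{c(j)}$.

Conversely, let $\xi\in Z$. Put $\kappa_{-1}=0$, $\kappa_0=1$, and $\kappa_j=4^j\xi_{a(j)}$. This sequence is nondecreasing, so
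$$g_0=1+\sum_{j=0}^q(\kappa_j-\kappa_{j-1})\,\psi_{n-1-jn}$$
is the derivative of a member of $U$. By (11), $D^{n-3}g_0$ is affine with slope $-\kappa_j$ on $[-jn,2-jn]$. Hence $g_0$ satisfies (12).

*Step 3: the market.* List the expressions $i-jn+t$, with $0\le i\le n-3$, $0\le j\le q$, and $t\in\{0,1,2,\xi_1,\dots,\xi_k\}$, as $z_1(\xi),\dots,z_R(\xi)$. They lie in $[-qn,n]$. The equations (12) are homogeneous and linear in the values $m_r=u'(z_r(\xi))$, with coefficients independent of $\xi$. Let $m_0$ denote the linear form $\Delta_0(1)$ in these values, and put $z_0=0$.

For a constant $K\ge(q+1)n$ to be chosen, define auxiliary outcomes
$$\hat z_r(\xi)=\tau_r-2-z_r(\xi)/K^{r+1},\qquad \tau_r=-qn-3r,\qquad r=0,\dots,R.$$
Then $\tau_r-3\le\hat z_r\le\tau_r-1$. The map $Y(\xi)=(z_1,\dots,z_R,\hat z_0,\dots,\hat z_R)$ is affine and injective. Let $Q\subseteq\mathbb R^{2R+1}$ be the subspace of vectors $(m,\hat m)$ that satisfy (12) and
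$$\hat m_r=K^{r+1}m_r,\qquad r=0,\dots,R.\tag{13}$$
By (13), all differences $Y(\xi)-Y(\xi')$ lie in $Q^\perp$.

Take as assets the vertices of a full-dimensional simplex in the affine space $Y(1,\dots,1)+Q^\perp$ that contains $Y([1/2,2]^k)$ in its relative interior. Adding a constant to make all returns positive is harmless by invariance. Let $w(\xi)>0$ be the portfolio with return $Y(\xi)$, and let $P=w(P_0)$. With equally likely states, $w(\xi)$ is efficient if and only if some $u\in U$ has, at $Y(\xi)$, a nonzero vector of marginal utilities in $Q$.

*Step 4: verification.* Let $\xi\in P_0$, and suppose that such a vector exists. If $m_0=0$, then $\hat m_0=0$. Since $\hat z_0$ is below $z_1,\dots,z_R$, every $m_r$ then vanishes, and by (13) so does every $\hat m_r$. Thus $\kappa_0=m_0\ne0$, and Step 2 gives $\xi\in Z$.

Conversely, let $\xi\in Z$, and let the $m_r$ be given by $g_0$, so that $m_0=1$. At all outcomes we have
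$$1\le g_0\le C:=1+2\cdot4^q\,[(q+1)n+3R+3]^{n-2}.$$
Choose $K=C(R+1)(3R+3)^{n-2}$. For $r=0,\dots,R$ in turn, add to $g_0$ the term $\mu_r(\tau_r-t)_+^{n-2}$ that makes the value at $\hat z_r$ equal to $K^{r+1}m_r$. This term vanishes at $z_1,\dots,z_R$ and at $\hat z_0,\dots,\hat z_{r-1}$.

We claim that $0\le\mu_r\le CK^{r+1}$. By induction, the value at $\hat z_r$ before the addition is nonnegative and at most
$$C+\sum_{i<r}CK^{i+1}(3R+3)^{n-2}\le K^{r+1}\le K^{r+1}m_r.$$
This gives $\mu_r\ge0$, and the upper bound follows from $\tau_r-\hat z_r\ge1$. The final function is therefore the derivative of a member of $U$, and it satisfies (12) and (13). So $w(\xi)$ is efficient.

We conclude that $W_U\cap P=w(Z)$, an affine copy of $Z$. For fixed $n$ and rational data, all the numbers above have polynomial length, and the simplex and $P$ are obtained by rational linear algebra. □

### 3.3. Giving Up Scale Invariance

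Theorem 11 also indicates where to look for usable restrictions on preferences. Fix $a>0$, and consider the differentiable nondecreasing concave utilities with
$$u'(s)-u'(t)\le a\,(t-s)\,u'(+\infty),\qquad s<t.$$
This class is smooth and invariant to location, but not to scale.

Its frontier has a mixed-integer linear formulation. In the proof of Lemma 2 with $\gamma=0$, replace the normalization of $m$ by $1\le m_s\le C_0$, for a large constant $C_0$. Then require $m_r-m_s\le a\,(X_s(w)-X_r(w))$ whenever the binary variables rank state $r$ below state $s$. These conditions are necessary, as one sees by scaling so that $\min_sm_s=1$. They are sufficient, as one sees by interpolating $m$ linearly and extending it by constants. Scale invariance therefore cannot be dropped from Theorems 11 and 12.

## 4. Conclusions

The mixed-integer description of the SSD frontier rests on a special property of SSD. Among risk-averse criteria that are invariant to location and scale, the only refinement that preserves a uniform formulation is a cap on the ratio of marginal utilities. Higher orders and DARA have no exact formulation even with five assets and six states. To optimize over these frontiers, one must accept an approximation or use nonconvex constraints.

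Some questions remain. For classes with kinks other than the $U_\gamma$, we have shown that the number of integer variables is unbounded across markets of one fixed size. We have not shown that a single market always defeats every formulation. Our classification also leaves out nonconcave utilities and restrictions that are not invariant, such as bounds on relative risk aversion. Section 3.3 shows that some noninvariant restrictions do have uniform formulations, and it would be useful to know exactly which.

---

¹ For $n\ge4$, some authors use a larger class defined on a fixed bounded interval. That variant is not invariant and is not the one studied here.
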